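# On the Cost of Deletions in Streaming Triangle Counting

Claude

*Autonomous unpublished manuscript*

## Abstract

In-stream estimation counts a triangle when its last edge arrives, and so never has to store that edge. This is why insertion-only streams admit smaller triangle counters than linear sketches do. We determine how many deletions the advantage survives. Suppose a stream makes $m$ insertions and $D$ deletions, and its final graph has at least $T$ triangles, with at most $\Delta_E$ on any edge and $\Delta_V$ on any vertex. For $T\le m^{1/20}$, we prove that the one-pass space complexity of approximating the triangle count is

$$\widetilde\Theta\left(\frac{m(\Delta_E+\sqrt{\Delta_V})}{T}+\min\left\{\frac{m}{T^{2/3}},\ \frac{\Delta_VD^2}{T^2}\right\}\right).$$

For vertex-disjoint triangles, $\sqrt{mT}$ deletions therefore cost nothing, while about $T^{2/3}\sqrt m$ deletions make the problem as hard as it is for linear sketches. The upper bound comes from a sampler that keeps a capped number of revocable snapshots per edge. The lower bound holds for all algorithms, on streams that describe a simple graph at all times. It answers a question of Jayaram and Kallaugher: their optimal insertion-only bound cannot be attained on streams whose length is proportional to the size of the final graph.

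## 1. Introduction

A graph stream can be summarized by a small sample of its edges. Ahmed, Duffield, Willke and Rossi [1] distinguish two ways of using such a sample. *Post-stream estimation* counts the subgraphs that lie entirely inside it. *In-stream estimation* takes a snapshot of a sampled wedge when an arriving edge closes it, and never revises the snapshot. Their experiments show much lower variance for the second method.

Later work showed that the gap is polynomial. For $T$ vertex-disjoint triangles among $m$ edges, an in-stream estimator needs only $\widetilde O(m/T)$ space [10]. Linear sketches need $\Omega(m/T^{2/3})$ [13], and a sample chosen by hashing vertices attains that bound [14].

The smaller bound relies on edges being permanent. If edges can be deleted, a snapshot may have to be withdrawn, so the algorithm must remember it. Several practical estimators handle deletions [8, 18], including a direct successor of [1] with learned sampling weights [19]. It has not been known whether any such method can keep the in-stream advantage. Jayaram and Kallaugher [10, Section 4] ask this for streams whose length is within a constant factor of the size of the final graph.

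We answer the question for every number of deletions. For vertex-disjoint triangles and $T\le m^{1/20}$, the answer up to logarithmic factors is as follows.

| Number of deletions $D$ | Optimal space |
|---|---|
| $D\le\sqrt{mT}$ | $m/T$ |
| $\sqrt{mT}\le D\le T^{2/3}\sqrt m$ | $(D/T)^2$ |
| $T^{2/3}\sqrt m\le D\le m$ | $m/T^{2/3}$ |

**Contributions.**

- *Tradeoff.* We determine the space complexity as a function of $m,D,T,\Delta_E,\Delta_V$, up to logarithmic factors, for $T\le m^{1/20}$ (Sec. 3).
- *Algorithm.* We give an in-stream estimator that tolerates deletions. It makes no assumption on degrees or on the intermediate graphs (Sec. 4).
- *Lower bound.* We show that a vanishing fraction of deletions removes the whole benefit of snapshots, sample-dependent weights, and any other use of memory (Sec. 5).

Section 6 reviews further work and Section 7 concludes. All proofs are in Section 8.

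## 2. Antecedents to This Work

**Snapshots.** Graph Priority Sampling [1] and Graph Sample and Hold [2] let the treatment of an edge depend on the current sample. Jayaram and Kallaugher [10] sample vertices, then sample edges at those vertices, and count the closing edges. Without deletions this takes $\widetilde O(m(\Delta_E+\sqrt{\Delta_V})/T)$ space. Our algorithm starts from their sampler.

**Short streams.** Kallaugher and Price [15] count triangles in $\widetilde O(d^3L^2/T^2)$ space when the stream has length $L$ and the final graph has maximum degree $d$. They observe that the edges of a typical surviving triangle cannot have been adjacent to many updates. We use a version of this averaging argument that involves only the deletions and needs no degree bound.

**Parity instances.** The lower bound of Kallaugher, Kapralov and Price [13] hides a bit in the parities of many triangles. Its exponent reflects the fact that sampling edges obliviously at rate $p$ captures a triangle with probability $O(p^{3/2})$. We use both ideas. Their proof needs players who send messages simultaneously, so it applies to linear sketches. The bound is false for general algorithms on insertion-only streams.

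**Information tools.** We use the rectangle and direct-sum properties of protocols [4]. We also bound the information that a message gives about one bit when other bits are known, which coding theorists call extrinsic information [3]. Lemma 9 is related to correlation rounding, in which random conditioning makes variables nearly independent [17].

## 3. Triangle Counting with Deletions

### 3.1 Framework

**Notation and Problem Definition.** A stream starts from the empty graph. Each update inserts an absent edge or deletes a present one. There are at most $m$ insertions and at most $D\le m$ deletions, and vertex names have $O(\log m)$ bits.

The final graph has $\tau$ triangles. Each of its edges lies in at most $\Delta_E$ triangles, and each of its vertices in at most $\Delta_V$. Nothing is assumed about earlier graphs.

The algorithm knows $m$, $D$ and integers $1\le\Delta_E\le\Delta_V\le T$. After one pass it must return $\hat\tau$ such that

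$$|\hat\tau-\tau|\le\varepsilon\max\{\tau,T\}$$

with probability at least $2/3$. This is a relative error guarantee when $\tau\ge T$. For $\varepsilon<1/2$ it also distinguishes $\tau=0$ from $\tau\ge T$, and our lower bounds apply to that easier task. The notation $\widetilde O,\widetilde\Theta$ hides powers of $\log m$.

**Known Bounds.** We use two earlier results, for fixed $\varepsilon<1/2$.

**(K1)** Even with $D=0$, the problem needs $\Omega(m(\Delta_E+\sqrt{\Delta_V})/T)$ bits [5, 14]. Section 8 recalls why this holds throughout our parameter range.

**(K2)** There is an algorithm that samples each edge independently of which other edges are present and uses $\widetilde O\big(m/T^{2/3}+m(\Delta_E+\sqrt{\Delta_V})/T\big)$ space [14, Theorem 1]. It handles any number of deletions by discarding deleted edges.

### 3.2 The Space–Deletion Tradeoff

**Theorem 1 (Tradeoff).** *Fix $\varepsilon\in(0,1/2)$. For all parameters with $T\le m^{1/20}$, the space complexity of the problem is*

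$$\widetilde\Theta\left(\frac{m(\Delta_E+\sqrt{\Delta_V})}{T}+\min\left\{\frac{m}{T^{2/3}},\ \frac{\Delta_VD^2}{T^2}\right\}\right).$$

**Corollary 2 (Short Streams).** *Let $T\le m^{1/20}$. Distinguishing a triangle-free graph from one whose triangles are vertex-disjoint and number at least $T$ takes $\Omega(m/T^{2/3})$ bits. This holds even if the final graph has $\Theta(m)$ edges and the stream has only $O(T^{2/3}\sqrt{m\log T})=O(m^{0.54})$ deletions.*

The streams in Corollary 2 have length $1+o(1)$ times the size of the final graph. The question in [10] therefore has a negative answer, and the algorithm of [14] is optimal for such streams in this range of $T$.

## 4. In-Stream Estimation with Revocable Snapshots

**Algorithm and Intuition.** Call the most recently inserted edge of a triangle its *closer*, and the opposite vertex its *center*. The other two edges, directed away from the center, are its *arms*.

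We sample centers and arms, and store each snapshot so that a deletion can remove it. The danger is that short-lived triangles may create too many snapshots, so we cap the number of snapshots per edge. A surviving edge can lie in many short-lived triangles only if many deletions occur at its endpoints. Few final triangles have such an edge.

### 4.1 Algorithm Description

Let $r$ be the smallest power of two that is at least $\Delta_V/T$, and set

$$q=\max\left\{\frac{\Delta_E}{\Delta_V},\frac1{\sqrt{\Delta_V}}\right\},\qquad \kappa=\frac1{Trq^2},\qquad K=\Delta_E+\frac{2D\Delta_V}{T}.$$

All of $r,q,\kappa$ lie in $(0,1]$. The caps are

$$h_1=\lceil 60\,q\kappa K/\varepsilon\rceil,\qquad h_2=\lceil 60K/(\varepsilon T)\rceil .$$

Let $g$ be a pairwise independent hash of the vertices to $\{0,1\}$ with $\Pr[g(v)=1]=r$.

```
Algorithm 1: Capped revocable snapshots
State: a set Arms and a set Snaps, both initially empty

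Insert(b,c):
  for each a such that (a→b) and (a→c) are in Arms:
    toss a coin with heads probability κ
    if it shows heads,
       and (a→b), (a→c) are each an arm of fewer than h1 snapshots,
       and bc is the closer of fewer than h2 snapshots:
      add (a; b,c) to Snaps
  for (x,y) in {(b,c), (c,b)}:
    if g(x) = 1: add (x→y) to Arms with probability q

Delete(b,c):
  remove (b→c) and (c→b) from Arms
  remove from Snaps every snapshot that contains the edge bc

Estimate:
  return T·|Snaps|
```

### 4.2 Algorithm Properties

**Theorem 3 (Upper Bound).** *For all parameters and all $\varepsilon\in(0,1)$, averaging $O(\varepsilon^{-2})$ independent copies of Algorithm 1 solves the problem using*

$$O\left(\varepsilon^{-3}\left(1+\frac{m(\Delta_E+\sqrt{\Delta_V})}{T}+\frac{\Delta_VD^2}{T^2}+D\right)\log m\right)$$

*bits.*

When $T^3\le m$, the last term can be dropped. Indeed, either $D\le T^2\le m/T$ or $D\le D^2/T^2$.

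## 5. A Lower Bound for All Algorithms

**Theorem 4 (Lower Bound).** *There are constants $c_0,C_0,T_0>0$ with the following property. Let $T\ge T_0$, $1\le\Delta\le T^{2/3}$ and $N\ge T^9$ be integers. Consider streams with at most $9N^2$ insertions and at most $C_0NT^{2/3}\sqrt{(\ln T)/\Delta}$ deletions, with $\Delta_E=1$ and $\Delta_V=\Delta$. Any algorithm that distinguishes $\tau=0$ from $\tau\ge T$ on these streams uses at least $c_0N^2/T^{2/3}$ bits, even if its random bits are free.*

The plan is to insert many triangles and then destroy all but a few. There are two obstacles.

First, a deletion reveals that its edge was present. If almost all edges at a vertex are deleted, a small sparse-recovery sketch finds the rest. We therefore leave many harmless edges at each relevant vertex.

Second, the deletions must be few. We confine the triangles to one block out of many, and the algorithm learns which block only after it has seen the arms.

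### 5.1 The Hard Stream

Throughout, $o(1)$ refers to $T\to\infty$, uniformly in $\Delta$ and $N$. Set

$$\alpha=\left\lceil\frac{432T}{\Delta}\right\rceil,\qquad k=\alpha\Delta,\qquad \rho=T^{-1/3},\qquad \delta=\min\left\{1,\sqrt{\frac{\ln T}{\rho\alpha}}\right\},$$

and let $d=\delta N/2$ and $L=\lceil N/(\alpha\delta)\rceil$. Then

$$432T\le k\le433T,\qquad \delta\ge T^{-1/3}/21,\qquad d\ge T^{26/3}/42. \tag{1}$$

**The Host.** Take vertex sets $A,B,C$ with $|A|=\alpha$ and $|B|=|C|=N$. Each $a\in A$ has neighborhoods $B_a\subseteq B$ and $C_a\subseteq C$. Potential edges are called *cells* and have three types:

- type 1: pairs $ab$ with $b\in B_a$;
- type 2: pairs $ac$ with $c\in C_a$;
- type 3: all pairs $bc$ with $b\in B$ and $c\in C$.

A *triple* is $(a,b,c)$ with $b\in B_a$ and $c\in C_a$. We identify it with its three cells. The next lemma says that a sample of the cells contains few triples, although the host is sparse.

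**Lemma 5 (Host).** *The neighborhoods can be chosen with all sizes in $[\delta N/2,\,2\delta N]$ so that the following holds for every $p>0$. Let $u,v,w$ be $[0,1]$-valued functions on the cells of types 1, 2, 3 respectively, with*

$$\textstyle\sum u\le p\alpha\delta N,\qquad \sum v\le p\alpha\delta N,\qquad \sum w\le pN^2 .$$

*Then*

$$\sum_{\text{triples}}u(ab)\,v(ac)\,w(bc)\le\alpha\delta^2N^2\left(\frac{p^2}{\rho}+6\rho p+\frac1{(\delta T)^2}\right).$$

Fix such a host. Take $L$ disjoint copies of it, called *blocks*, and choose an *active* block $\ell$ uniformly at random.

**Signs and Marks.** Give an independent uniform sign $X_e\in\{\pm1\}$ to each cell of type 1 or 2 in every block, and to each cell of type 3 in the active block. Write $X^f$ for the signs of type $f$.

Give each vertex of the active block an independent uniform *mark* $\sigma(x)$. The possible marks are $\{0,1,2\}$ on $A$, $\{0,1,3\}$ on $B$, and $\{0,2,3\}$ on $C$. A cell or triple is *core* if all its vertices have mark 0.

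A cell of type $f$ in the active block is *hidden* if both its ends have marks in $\{0,f\}$ and it is not core. Every other cell of the active block is *exposed*. In particular, core cells are exposed. Let $Y$ be the vector of signs of the exposed cells.

**Candidates.** Assign the indices $1,\dots,k$ to the vertices of $A$, with $\Delta$ indices per vertex. If $j$ is assigned to $a$, its *candidate* is the triple $(a,b,c)$ in the active block with $b\in B_a$ and $c\in C_a$ chosen uniformly. All these choices are independent.

For a triple $J$, let $\chi_J=\prod_{e\in J}X_e$. Given a secret $\eta\in\{\pm1\}$, a candidate $J$ is *kept* if it is core and $\chi_J=\eta$.

**The Stream.** There are four phases, each in a fixed order.

1. In all blocks, insert the cells of type 1 with sign $+1$.
2. In all blocks, insert the cells of type 2 with sign $+1$.
3. In the active block, insert the cells of type 3 that have sign $+1$ and both marks in $\{0,3\}$.
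4. Delete all present exposed cells of types 1 and 2, and all present cells of type 3 whose two ends lie on kept triples. The cells of kept triples are exempt from both rules.

**Lemma 6 (Final Graph).** *The stream meets the insertion and deletion limits of Theorem 4. With probability $1-o(1)$, the final graph satisfies the overlap bounds and has $\tau\ge T$ if $\eta=+1$, and $\tau=0$ if $\eta=-1$.*

### 5.2 What the Memory Knows About One Edge

Fix the random bits of an algorithm that uses $s$ bits of memory. Let $Z_f$ be its state after phase $f$, let $Z_0$ be its initial state, and put $Z=(Z_1,Z_2,Z_3)$.

The updates of phase 4 are determined by $(\ell,\sigma)$, the kept triples, and the exposed signs outside those triples. So the output is a function of these data and $Z$.

Write $Y_{-J}$ for $Y$ without the coordinates in $J$. For a core cell $e$, define

$$\beta_e=\mathbb E[X_e\mid \ell,\sigma,Z,Y_{-e}],$$

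and set $\beta_e=0$ for all other cells.

**Lemma 7 (Edge Information).**

*(i) Given $(\ell,\sigma,Z)$, the vectors $X^1,X^2,X^3$ are independent. The conditional law of $X^f$ depends on $Z$ only through $(Z_{f-1},Z_f)$.*

*(ii) The sum of $\mathbb E\beta_e^2$ over the type-$f$ cells of the active block is at most $2s/L$ for $f=1,2$, and at most $2s$ for $f=3$.*

Thus the numbers $\beta_e^2$ satisfy the same budget as the inclusion probabilities of a sample of $O(s)$ edges.

### 5.3 From One Triangle to Many

We next show that the evidence about $\eta$ from different triples adds up in squares, as it would for independent observations. The lemma does not involve graphs.

Let $(Z,Y)$ be any finite random pair, where $Y$ is a vector of signs. For a set $J$ of coordinates, put

$$\chi_J=\prod_{e\in J}Y_e,\qquad \theta_J=\mathbb E[\chi_J\mid Z,Y_{-J}].$$

For disjoint $J$ and $J'$, measure the influence of $J'$ on $J$ by

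$$\iota(J,J')=\mathbb E\,\big|\theta_J-\mathbb E[\chi_J\mid Z,Y_{-(J\cup J')}]\big|\le1 .$$

Set $\iota(J,J')=1$ if the sets intersect. Given measures $\nu_1,\dots,\nu_k$ on sets of coordinates, each of total mass at most 1, define

$$S=\sum_{j}\sum_J\nu_j(J)\,\theta_J^2,\qquad \xi_{ij}=\sum_{J,J'}\nu_i(J)\,\nu_j(J')\,\iota(J,J').$$

**Lemma 8 (Planting).** *Given $(Z,Y)$, draw $Q_1,\dots,Q_k$ independently. Let $Q_j=J$ with probability $\nu_j(J)(1+\eta\chi_J)/2$, and let $Q_j=\bot$ otherwise. Let the view $V_\eta$ consist of $Z$, all the $Q_j$, and the coordinates of $Y$ outside every $Q_j\neq\bot$. Then*

$$d_{\rm TV}(V_+,V_-)\le\mathbb E\min\{1,\sqrt{2S}\}+2\sum_{i\ne j}\xi_{ij}+\sum_j\sqrt{\xi_{jj}}.$$

We apply the lemma conditionally on $(\ell,\sigma)$. The measure $\nu_j$ is the law of candidate $j$ restricted to core triples. Then $Q_j$ is that candidate if it is kept, and $\bot$ otherwise. The random marks make the error terms small.

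**Lemma 9 (Small Influences).** *For the hard stream, $\mathbb E\,\xi_{ij}\le5d^{-1/4}$ for all $i,j$, including $i=j$.*

## 6. Related Work

**Sampling with deletions.** TRIÈST [8] and ThinkD [18] adapt uniform sampling to fully dynamic streams. Wang et al. [19] do the same for the weighted sampling of [1]. Bulteau et al. [6] give a dynamic algorithm whose space depends on the transitivity coefficient. Chakraborty et al. [7] study streams with repeated edges and forget requests, and prove lower bounds of the form (K1) in that model. Jayaram and Woodruff [11] introduced a bounded-deletion model for vector problems.

**Streaming and linear sketching.** Li, Nguyen and Woodruff [16] convert turnstile algorithms into linear sketches when streams may be extremely long. Jiang, Liu and Yu [12] obtain such a conversion for streams of large polynomial length. No general conversion holds for the short streams considered here, by the separations in [15]. Theorem 4 is proved directly and uses no conversion.

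## 7. Conclusion

For vertex-disjoint triangles, in-stream estimation keeps its full advantage up to $\sqrt{mT}$ deletions and loses all of it at about $T^{2/3}\sqrt m$. Theorem 1 gives the whole transition, including its dependence on how triangles overlap.

The lower bound requires $T\le m^{1/20}$. We have not optimized this exponent or the constants, and the exact tradeoff for larger $T$ remains open. As in [10], the algorithm needs bounds on the parameters in advance. The corresponding tradeoff for other subgraphs is also open.

## 8. Proofs of Theorems

**Proof of Theorem 3.** Put $\tau^*=\max\{\tau,T\}$. We compare Algorithm 1 with an uncapped run that uses the same hash and coins. The two runs have the same arms, and the capped snapshots always form a subset of the uncapped ones. Call the two estimates $\hat\tau$ and $\hat\tau_0$.

*The uncapped estimate.* A final triangle is recorded with probability $rq^2\kappa=1/T$, so $\mathbb E\hat\tau_0=\tau$. Triangles with different centers are recorded pairwise independently. For a fixed triangle, the terms of the variance are bounded as follows.

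- The triangle itself contributes at most $T$.
- At most $2\Delta_E$ others have the same center and share an arm with it. Each contributes at most $1/(rq)\le T/\Delta_E$.
- At most $\Delta_V$ others have the same center and share no arm. Each contributes at most $1/r\le T/\Delta_V$.

Hence $\operatorname{Var}\hat\tau_0\le4\tau T$.

*Loss from the caps.* Let $\mathrm{del}(x)$ be the number of deletions of edges at $x$. For a final triangle $J$, put $n_J=\Delta_E+\sum_{x\in J}\mathrm{del}(x)$.

Consider the graph just after the last insertion of an edge of $J$. Each edge $xy$ of $J$ then lies in at most $n_J$ triangles. Indeed, each third vertex $z$ either forms a final triangle with $xy$, or accounts for a later deletion of $xz$ or $yz$. Since each vertex lies in at most $\Delta_V$ final triangles,

$$\sum_Jn_J\le\tau\Delta_E+2D\Delta_V\le K\tau^*.$$

Condition on the uncapped run recording $J$. Another triangle present at that time with the same center and a common arm is recorded with probability $q\kappa$. Another triangle with the same closer has a different center, and is recorded with probability $1/T$. By Markov's inequality, a cap blocks $J$ with conditional probability at most

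$$\frac{2q\kappa n_J}{h_1}+\frac{n_J}{Th_2}\le\frac{\varepsilon n_J}{20K}.$$

Therefore $\hat\tau_0-\hat\tau\ge0$ has expectation at most $\varepsilon\tau^*/20$.

*Accuracy.* Average $\lceil160/\varepsilon^2\rceil$ copies. By Chebyshev's inequality, the uncapped average is within $\varepsilon\tau^*/2$ of $\tau$ except with probability $1/10$. By Markov's inequality, the average loss is at most $\varepsilon\tau^*/2$ except with probability $1/10$.

*Space.* In one copy, the expected number of arms ever stored is at most

$$2mrq=O\big(m(\Delta_E+\sqrt{\Delta_V})/T\big).$$

At any time, each stored snapshot is of at least one of three kinds.

1. None of its edges is later deleted. The number of these is at most the number of final uncapped snapshots, whose expectation is $\tau/T\le m\Delta_E/T$.
2. One of its arms is later deleted. The number of these is at most $h_1$ times the number of stored arms that are ever deleted. That product has expectation at most $2Drqh_1=O(Drq+DK/(\varepsilon T))$.
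3. Its closer is later deleted. There are at most $Dh_2=O(D+DK/(\varepsilon T))$ of these.

These three bounds do not depend on the time, so they bound the expected peak memory. Moreover,

$$DK/T\le m\Delta_E/T+2\Delta_VD^2/T^2.$$

Each arm, snapshot and hash function takes $O(\log m)$ bits. Abort if the total memory exceeds ten times the resulting bound on its expected peak. This adds at most $1/10$ to the failure probability, which stays below $1/3$. ∎

**Proof of Lemma 5.** Put each vertex of $B$ in $B_a$, and each vertex of $C$ in $C_a$, independently with probability $\delta$. By a Chernoff bound, all sizes lie in $[\delta N/2,2\delta N]$ with probability $1-o(1)$.

Let $\mu=\rho\alpha\delta^2$. For $R\subseteq A$, let $M_R(b,c)$ count the vertices $a\in R$ with $b\in B_a$ and $c\in C_a$. We claim that, with probability $1-o(1)$,

$$\#\{(b,c):M_R(b,c)>6\mu\}\le N^2/T^2\quad\text{for all $R$ with }|R|\le\rho\alpha. \tag{2}$$

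If $\delta=1$, then $M_R\le\mu$ and there is nothing to prove. Otherwise $\mu=\ln T$. For fixed $R$, the variable $M_R(b,c)$ is binomial with mean at most $\mu$. It therefore exceeds $6\mu$ with probability at most $2^{-6\mu}\le T^{-4}$.

The fraction of pairs with $M_R>6\mu$ is a function of the $2N$ independent neighborhoods of the vertices in $B\cup C$. Changing one of these moves the fraction by at most $1/N$. By McDiarmid's inequality, the fraction exceeds $T^{-2}$ with probability at most $\exp(-N/(4T^4))$. A union bound over the at most $2^{433T}$ sets $R$ proves (2). Fix a host with both properties.

Given $u,v,w$, let $R$ consist of the vertices $a$ with $\sum_bu(ab)>p\delta N/\rho$. Then $|R|\le\rho\alpha$. Triples with $a\notin R$ contribute at most

$$\frac{p\delta N}{\rho}\sum v\le\frac{p^2}{\rho}\,\alpha\delta^2N^2 .$$

By (2), triples with $a\in R$ contribute at most

$$\sum_{b,c}w(bc)M_R(b,c)\le6\mu pN^2+\alpha N^2/T^2 .$$

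Adding the two bounds proves the lemma. ∎

**Proof of Lemma 6.** Since $L\le2N/(\alpha\delta)$, phases 1 and 2 each insert at most $L\cdot2\alpha\delta N\le4N^2$ edges. Phase 3 inserts at most $N^2$. Phase 4 deletes at most

$$4\alpha\delta N+k^2=O\big(NT^{2/3}\sqrt{(\ln T)/\Delta}\big)$$

edges. The number of vertices is $O(N^2)$.

Except with probability $k^2/d=o(1)$, no two candidates share a vertex of $B$ or $C$. Condition on any such choice of candidates.

The final graph is tripartite, and only the active block has edges of type 3. So any triangle $abc$ lies in that block and has $\sigma(b),\sigma(c)\in\{0,3\}$.

Suppose that $ab$ is hidden. Then $\sigma(a)=1$. This makes $ac$ exposed and not core, so $ac$ is absent after phase 4, a contradiction. Hence $ab$ is exposed. As it survived, it belongs to a kept triple. The same holds for $ac$ by symmetry.

Both $b$ and $c$ therefore lie on kept triples. Since $bc$ survived, it also belongs to a kept triple. Candidates have distinct $B$-vertices and distinct $C$-vertices, so these three kept triples coincide.

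The final triangles are thus exactly the kept triples whose three signs are $+1$. They satisfy the overlap bounds, and there are none when $\eta=-1$.

When $\eta=+1$, each candidate becomes a triangle with probability $3^{-3}2^{-3}=1/216$. So $\mathbb E\tau=k/216\ge2T$. The contributions of different vertices of $A$ are independent and each is at most $\Delta$, so $\operatorname{Var}\tau\le\Delta\,\mathbb E\tau$. Chebyshev's inequality gives $\Pr[\tau<T]\le2\Delta/T=o(1)$. ∎

**Proof of Lemma 7.** (i) Given $(\ell,\sigma)$, the vectors $X^1,X^2,X^3$ are independent. The event $Z=z$ is the intersection of three events. The $f$-th says that $X^f$ takes the algorithm from $z_{f-1}$ to $z_f$, and it involves neither of the other two vectors. This proves (i).

It follows that, for a core cell $e$ of type $f$, the value $\beta_e$ is unchanged if we condition only on $\ell,\sigma,Z_{f-1},Z_f$ and the other exposed signs of type $f$.

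(ii) We measure information in nats. Fix $f$. Condition on $\ell$ and on the set $O$ of vertices, in the two parts joined by type $f$, whose marks are outside $\{0,f\}$. Let $W$ be the set of type-$f$ cells of the active block with no end in $O$. Let $Z^*$ consist of $Z_{f-1}$, $Z_f$, and the type-$f$ signs of the active block outside $W$.

The remaining marks in these two parts are independent fair choices between 0 and $f$. They are independent of $(X_W,Z^*)$. For $f=1,2$ this holds because phases 1 and 2 ignore the marks. For $f=3$ it holds because phase 3 depends on the marks only through $O$.

Let $X^{f,\ell}$ denote the type-$f$ signs of block $\ell$. They are independent of one another and of $Z_{f-1}$, so

$$I(X_W;Z^*)\le I(X^{f,\ell};Z_f\mid Z_{f-1}).$$

For $f=3$, the right side is at most $s$. For $f=1,2$, the state $Z_f$ does not depend on $\ell$ and the blocks are independent. The sum of the right side over all $\ell$ is then at most $s$, so its average is at most $s/L$.

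It remains to show, under our conditioning, that

$$\sum_{e\in W}\mathbb E\beta_e^2\le2I(X_W;Z^*). \tag{3}$$

For $P\subseteq W\setminus\{e\}$, put

$$i(e\mid P)=I(X_e;Z^*\mid X_P)=\ln2-H(X_e\mid Z^*,X_P).$$

This quantity is nonnegative and increasing in $P$. Let $P(\sigma)$ be the set of core cells in $W$. These are exactly the exposed cells of $W$. Pinsker's inequality therefore gives, for $e\in P(\sigma)$,

$$\mathbb E[\beta_e^2\mid\sigma]\le2\,i(e\mid P(\sigma)\setminus e). \tag{4}$$

For fixed $\sigma$, order each of the two vertex parts with the vertices of mark 0 first. Order $W$ lexicographically. Suppose both ends of $e$ have mark $f$, and let $\sigma^e$ be obtained by resetting these two marks to 0. Every cell of $P(\sigma^e)\setminus e$ precedes $e$ in our order. The chain rule and monotonicity give

$$\sum_{e\in W}\mathbf 1[\text{both ends of $e$ have mark $f$}]\;i(e\mid P(\sigma^e)\setminus e)\le I(X_W;Z^*).$$

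For each $e$, the map $\sigma\mapsto\sigma^e$ is a probability-preserving bijection from the markings in this indicator to those in which $e$ is core. Averaging over $\sigma$ and applying (4) proves (3). ∎

**Proof of Lemma 8.** Fix $\eta$. For a family $\omega=(\omega_J)$ of numbers in $[-1,1]$, let $\lambda_j[\omega]$ be the law that gives $J$ probability $\nu_j(J)(1+\eta\omega_J)/2$ and gives the remaining probability to $\bot$. Then

$$d_{\rm TV}(\lambda_j[\omega],\lambda_j[\omega'])\le\tfrac12\sum_J\nu_j(J)\,|\omega_J-\omega'_J|. \tag{5}$$

Define experiments $M_0,\dots,M_k$ as follows. In $M_j$, the pair $(Z,Y)$ has its original law. Given this pair, the $Q_i$ are independent, with law $\lambda_i[\theta]$ for $i\le j$ and $\lambda_i[\chi]$ for $i>j$. So $M_0$ is the experiment in the lemma. We show that the view changes little from $M_{j-1}$ to $M_j$.

*A move that preserves the view.* Start from $M_{j-1}$. If $Q_j=J$, resample $Y_J$ from its original conditional law given $(Z,Y_{-J})$. If $Q_j=\bot$, do nothing. Call the resulting vector $Y'$. The view is unchanged, since it omits the coordinates in $Q_j$. We bound the distance from the law of $(Z,Y',Q_1,\dots,Q_k)$ to $M_j$ in two steps.

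*Step 1: the law of $(Z,Y',Q_j)$.* Averaging over the old values of $Y_J$ gives

$$\Pr[Z=z,\,Y'=y,\,Q_j=J]=\Pr[Z=z,\,Y=y]\;\nu_j(J)\,\frac{1+\eta\theta_J(z,y)}2 .$$

This is exactly the probability under $M_j$. The only discrepancy is on $Q_j=\bot$, and it contributes $\frac14\mathbb E|F|$ to the distance, where

$$F=\sum_J\nu_j(J)(\chi_J-\theta_J).$$

For disjoint $J,J'$, let $\bar\theta=\mathbb E[\chi_{J'}\mid Z,Y_{-(J\cup J')}]$. Both $\chi_{J'}$ and $\bar\theta$ are functions of $(Z,Y_{-J})$, so both are orthogonal to $\chi_J-\theta_J$. Hence

$$\mathbb E[(\chi_J-\theta_J)(\chi_{J'}-\theta_{J'})]=\mathbb E[(\chi_J-\theta_J)(\bar\theta-\theta_{J'})]\le2\iota(J',J).$$

For intersecting sets, the left side is at most 1 by Cauchy–Schwarz. Thus $\mathbb EF^2\le2\xi_{jj}$, and this step costs at most $\frac12\sqrt{\xi_{jj}}$.

*Step 2: the other $Q_i$.* These were drawn from laws evaluated at $(Z,Y)$, whereas $M_j$ evaluates the same laws at $(Z,Y')$. The probability that $Q_j=J$, given $(Z,Y)$, is at most $\nu_j(J)$. So we may bound the cost by giving each $J$ weight $\nu_j(J)$ and letting $(Z,Y)$ have its original law before $Y_J$ is resampled. Then $(Z,Y')$ has the original law too.

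Let $J'$ be disjoint from $J$. Then $\chi_{J'}$ is the same at $Y$ and $Y'$, and so is $\bar\theta$. The triangle inequality gives

$$\mathbb E|\theta_{J'}(Z,Y)-\theta_{J'}(Z,Y')|\le2\iota(J',J).$$

If $J'$ meets $J$, either function changes by at most $2=2\iota(J',J)$. By (5), this step costs at most $\sum_{i\ne j}\xi_{ij}$.

Summing both costs over $j$ and over the two values of $\eta$ gives the two error terms in the lemma.

*The last experiment.* It remains to compare $M_k$ for $\eta=+1$ and $\eta=-1$. The pair $(Z,Y)$ has the same law in both, so condition on it. Each $Q_j$ can be generated by drawing $J$ from $\nu_j$ and tossing a coin with heads probability $(1+\eta\theta_J)/2$.

Use the squared Hellinger distance $H^2(P,P')=\sum(\sqrt P-\sqrt{P'})^2$. For the two coins it equals $2(1-\sqrt{1-\theta_J^2})\le2\theta_J^2$. It is subadditive over independent coordinates and does not increase under processing. So $H^2\le2S$ for the whole vector $(Q_j)$. Finally, $d_{\rm TV}\le\min\{1,H\}$. Averaging over $(Z,Y)$ completes the proof. ∎

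**Proof of Lemma 9.** Draw $J$ and $J'$ independently from the laws of candidates $i$ and $j$. They share a vertex of $B$ or $C$ with probability at most $2/d$. Otherwise they have no common cell.

In that case, suppose both are core. For each type $f$, let $e$ and $e'$ be the cells of that type in $J$ and $J'$, and put

$$\bar\beta_e=\mathbb E[X_e\mid\ell,\sigma,Z,Y_{-\{e,e'\}}].$$

By Lemma 7(i),

$$\theta_J=\prod_{e\in J}\beta_e,\qquad \mathbb E[\chi_J\mid\ell,\sigma,Z,Y_{-(J\cup J')}]=\prod_{e\in J}\bar\beta_e. \tag{6}$$

The two products differ by at most $\sum_{e\in J}|\beta_e-\bar\beta_e|$.

Fix $\ell$, $J$ and $f$. Let $x$ be the $B$-vertex of $J'$ if $f\in\{1,3\}$, and its $C$-vertex if $f=2$. Then $x$ is an end of $e'$, and it is uniform on a set $U$ of size at least $d$. Define

$$\phi(\sigma)=\mathbb E[\beta_e^2\mid\ell,\sigma]\in[0,1].$$

Suppose $x\notin e$ and $\sigma(x)=0$. Let $\sigma^x$ be obtained by changing this mark to $f$. The change has two properties.

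- It leaves the joint law of $(X^f,Z_{f-1},Z_f)$ unchanged, as in the proof of Lemma 7(ii).
- It can only shrink the set of exposed cells of type $f$. If $e'$ was core, it becomes hidden.

Conditioning on less cannot increase the second moment of a conditional expectation. Hence $\phi(\sigma)\ge\phi(\sigma^x)$. When $e$ and $e'$ are both core, we also get

$$\mathbb E[(\beta_e-\bar\beta_e)^2\mid\ell,\sigma]=\phi(\sigma)-\mathbb E[\bar\beta_e^2\mid\ell,\sigma]\le\phi(\sigma)-\phi(\sigma^x).$$

Marks 0 and $f$ are equally likely. So, with $\zeta_x=\mathbf 1[\sigma(x)=0]-\mathbf 1[\sigma(x)=f]$,

$$\mathbb E_\sigma\Big[\mathbf 1[\sigma(x)=0]\,\big(\phi(\sigma)-\phi(\sigma^x)\big)\Big]=\mathbb E_\sigma[\phi(\sigma)\,\zeta_x].$$

The $\zeta_x$ are independent, have mean zero, and are bounded by 1. Therefore

$$\frac1{|U|}\sum_{x\in U\setminus e}\mathbb E[\phi\,\zeta_x]\le\frac1{|U|}\,\mathbb E\Big|\sum_{x\in U\setminus e}\zeta_x\Big|\le d^{-1/2}.$$

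By Cauchy–Schwarz, each of the three types contributes at most $d^{-1/4}$ to $\mathbb E\xi_{ij}$. Thus $\mathbb E\xi_{ij}\le2/d+3d^{-1/4}\le5d^{-1/4}$. ∎

**Proof of Theorem 4.** Let $\gamma=10^{-6}$ and $p=\gamma T^{-2/3}$. Suppose that $s\le pN^2/200$, and fix the algorithm's random bits.

Let $u,v,w$ be the values $\beta_e^2$ on the cells of types 1, 2, 3 in the active block. By Lemma 7(ii) and $L\ge N/(\alpha\delta)$,

$$\textstyle\mathbb E\sum u\le\frac{p\alpha\delta N}{100},\qquad \mathbb E\sum v\le\frac{p\alpha\delta N}{100},\qquad \mathbb E\sum w\le\frac{pN^2}{100}.$$

The hypotheses of Lemma 5 therefore hold with probability at least $0.97$.

Each triple belongs to the support of $\Delta$ candidate laws, and has probability at most $4/(\delta N)^2$ under each. On the event just described, (6), Lemma 5 and (1) give

$$S\le\frac{4\Delta}{(\delta N)^2}\sum_{\text{triples}}u\,v\,w\le4k\left(\frac{p^2}\rho+6\rho p+\frac1{(\delta T)^2}\right)\le1732(\gamma^2+6\gamma)+o(1).$$

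Hence $\mathbb E\min\{1,\sqrt{2S}\}\le0.18+o(1)$.

By Lemma 9, Jensen's inequality and (1), the error terms in Lemma 8 have expectation

$$O(k^2d^{-1/4}+kd^{-1/8})=O(T^{-1/12})=o(1).$$

Apply Lemma 8 for each $(\ell,\sigma)$ and average. The laws of $(\ell,\sigma,V_+)$ and $(\ell,\sigma,V_-)$ are at distance less than $1/4$ for large $T$.

The output is a function of these data. So its laws under the two secrets are also at distance less than $1/4$. This remains true after averaging over the algorithm's random bits.

By Lemma 6, a correct algorithm has output laws at distance at least $1/3-o(1)$. This is a contradiction for large $T$, and the theorem follows with $c_0=\gamma/200$. ∎

**Proof of Theorem 1.** For the upper bound, use the better of Theorem 3 and (K2). The additive term $D$ in Theorem 3 is absorbed because $T^3\le m$.

For the lower bound, we first recall why the instances behind (K1) cover our parameters.

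- For the $\Delta_E$ term, Alice encodes $n_0$ bits as the presence of $n_0$ disjoint edges. Bob adds $\Delta_E$ two-edge paths between the ends of one of them. This is the Index problem, which needs $\Omega(n_0)$ bits. Repeating the same inputs on $\lceil T/\Delta_E\rceil$ disjoint vertex sets allows $n_0=\Omega(m\Delta_E/T)$.
- For the $\Delta_V$ term, Alice's $n_0$ bits encode the spokes of a star. Bob holds $\Delta_V$ disjoint pairs of leaves, with labels that either all equal or all differ from the parities of Alice's bits. He inserts the pairs labeled even, which creates about $\Delta_V/4$ triangles or none. This partial matching problem needs $\Omega(n_0/\sqrt{\Delta_V})$ bits [9]. Repeating it on $\lceil8T/\Delta_V\rceil$ vertex sets allows $n_0=\Omega(m\Delta_V/T)$. Bounded $\Delta_V$ is covered by the first instance.

If $T<T_0$ or $\Delta_V>T^{2/3}$, then (K1) already dominates $m/T^{2/3}$, and we are done. Otherwise set

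$$N=\left\lfloor\min\left\{\frac{\sqrt m}3,\ \frac{D\sqrt{\Delta_V}}{C_0T^{2/3}\sqrt{\ln T}}\right\}\right\rfloor .$$

If $N\ge T^9$, Theorem 4 with $\Delta=\Delta_V$ gives the lower bound

$$\Omega\left(\min\left\{\frac m{T^{2/3}},\ \frac{\Delta_VD^2}{T^2\ln T}\right\}\right). \tag{7}$$

If $N<T^9$, the second expression in the definition of $N$ is the smaller one, because $m\ge T^{20}$. Then $\Delta_VD^2/(T^2\ln T)=O(T^{18})=O(m/T)$, so (7) follows from (K1). Together, (7) and (K1) prove the theorem. ∎

**Proof of Corollary 2.** For $T\ge T_0$, apply Theorem 4 with $\Delta=1$ and $N=\lfloor\sqrt m/4\rfloor$. Append a matching of $\lfloor m/4\rfloor$ edges on new vertices, so that the final graph has $\Theta(m)$ edges. For $T<T_0$, use (K1) with the same padding. ∎

## References

[1] N. K. Ahmed, N. Duffield, T. L. Willke, R. A. Rossi. On sampling from massive graph streams. arXiv:1703.02625, 2017.

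[2] N. K. Ahmed, N. Duffield, J. Neville, R. Kompella. Graph sample and hold: a framework for big-graph analytics. KDD, 2014.

[3] A. Ashikhmin, G. Kramer, S. ten Brink. Extrinsic information transfer functions: model and erasure channel properties. IEEE Transactions on Information Theory, 2004.

[4] Z. Bar-Yossef, T. S. Jayram, R. Kumar, D. Sivakumar. An information statistics approach to data stream and communication complexity. Journal of Computer and System Sciences, 2004.

[5] V. Braverman, R. Ostrovsky, D. Vilenchik. How hard is counting triangles in the streaming model? ICALP, 2013.

[6] L. Bulteau, V. Froese, K. Kutzkov, R. Pagh. Triangle counting in dynamic graph streams. arXiv:1404.4696, 2014.

[7] S. Chakraborty, D. Chanda, A. Ghosh, A. Pavan, C. Trehan, N. V. Vinodchandran. Counting triangles in graph streams with repeatable and forgettable edges. arXiv:2609.19943, 2026.

[8] L. De Stefani, A. Epasto, M. Riondato, E. Upfal. TRIÈST: counting local and global triangles in fully-dynamic streams with fixed memory size. KDD, 2016.

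[9] D. Gavinsky, J. Kempe, I. Kerenidis, R. Raz, R. de Wolf. Exponential separations for one-way quantum communication complexity, with applications to cryptography. STOC, 2007.

[10] R. Jayaram, J. Kallaugher. An optimal algorithm for triangle counting in the stream. arXiv:2105.01785, 2021.

[11] R. Jayaram, D. P. Woodruff. Data streams with bounded deletions. PODS, 2018.

[12] C. Jiang, Y. Liu, H. Yu. Turnstile streaming algorithms might (still) as well be linear sketches, for polynomial-length streams. Preprint, 2026.

[13] J. Kallaugher, M. Kapralov, E. Price. The sketching complexity of graph and hypergraph counting. FOCS, 2018. arXiv:1808.04995.

[14] J. Kallaugher, E. Price. A hybrid sampling scheme for triangle counting. SODA, 2017. arXiv:1610.02066.

[15] J. Kallaugher, E. Price. Separations and equivalences between turnstile streaming and linear sketching. STOC, 2020. arXiv:1905.02358.

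[16] Y. Li, H. L. Nguyen, D. P. Woodruff. Turnstile streaming algorithms might as well be linear sketches. STOC, 2014.

[17] P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. SODA, 2012.

[18] K. Shin, J. Kim, B. Hooi, C. Faloutsos. Think before you discard: accurate triangle counting in graph streams with deletions. ECML PKDD, 2018.

[19] K. Wang, C. Long, D. Yan, J. Zhang, H. V. Jagadish. Reinforcement learning enhanced weighted sampling for accurate subgraph counting on fully dynamic graph streams. arXiv:2211.06793, 2022.
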